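# CAPACITY BOUNDS FOR GRAPH-GUIDED BOOLEAN RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph-guided sparse learning adds a penalty $u^\top Hu$, with $H$ positive semidefinite, to the Boolean relaxation of sparse regression and rounds the solution at random. We ask how much the best $H$ can achieve. In our model the design is Gaussian and the support is one of $M\le d^{O(1)}$ known random modules. Each module contains $k$ of the $d$ features, where $d^{\Omega(1)}\le k=o(d)$. The penalty and hyperparameters may depend on the modules but not on the data.

With $n=o(k/\log^6d)$ samples, no convex quadratic penalty lets randomized rounding recover more than an expected fraction $d/(d+M)+o(1)$ of the support. This constant is sharp when $M/d$ tends to an integer: a projection matrix attains it once $n\gg\sqrt{k\log d}$. By contrast, for $M=O(d)$ and $k\le d^{1/2-\Omega(1)}$, the unrelaxed program with a degree-corrected Laplacian recovers the entire support from that many samples. Finally, if $Mk\gg d\log d$, every convex quadratic penalty needs order $k\log d$ samples to make the relaxation exact at the true support. That order already suffices without a graph.

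## 1 INTRODUCTION

Prior knowledge in feature selection often consists of overlapping modules, such as pathways or protein complexes. A graph records which features share a module, and the data must determine which module is active. Anonymous (n.d.) proposed using such a graph through a quadratic penalty on the support indicators. For least squares, the resulting relaxation is

$$P_{\rm BR}=\min_{u\in\Omega}\{G(u)+\Phi(u)\},\qquad G(u)=\tfrac12y^\top\big(I+\rho^{-1}XD(u)X^\top\big)^{-1}y, \tag{1}$$

where $D(u)=\operatorname{diag}(u)$ and $\Omega=\{u\in[0,1]^d:\sum_ju_j\le k\}$. Restricting $u$ to Boolean vectors gives the original program $P^*$. A fractional solution $\hat u$ is rounded by selecting feature $j$ with probability $\hat u_j$. We consider all penalties

$$\Phi(u)=\mu\,u^\top Hu+b^\top u,\qquad H\succeq0,\quad\mu\ge0. \tag{2}$$

The original model has $b=0$. The linear term lets us also cover every pairwise penalty that is made convex by a diagonal shift.

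That model allows $H$ to be a Laplacian, a normalized Laplacian or any Gram matrix, and its reported advantage is greatest at small sample sizes. Its recovery theorem, however, needs more than $k$ samples. We bound what any choice of $H$ can achieve with fewer samples, and we construct matrices that meet the bound when $M/d$ tends to an integer.

### 1.1 RELATED WORKS

Two lines of work are closest to ours. The first gives recovery guarantees. Pilanci et al. (2015) introduced the Boolean relaxation and gave an exactness guarantee with order $k\log d$ Gaussian samples. Wang et al. (2023) treated groups, and Anonymous (n.d.) treated the two Laplacians. Other papers strengthen or round the relaxation of the regression term (Dong, 2016; Cifuentes & Li, 2026; Yi & Li, 2026). Barik et al. (2017) and Nandy & Sen (2023) study information-theoretic limits with graph structure. We know of no earlier bound that holds for all $H$ at sample sizes where the support is easy to identify by other means.

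The second line bounds the number of inequalities needed to describe or approximate a convex set (Yannakakis, 1991; Rothvoß, 2013; Chan et al., 2016; Fawzi, 2018; Kwan et al., 2022). A count of inequalities cannot give our result. The set $\Omega$ has $2d+1$ of them, and this many suffice for a lifted description of the convex hull of any $M\le2d$ modules.

We do borrow from this literature. Our proof uses Yannakakis's factorization of slacks, applies it to random objectives as Fawzi does, and bounds Fourier coefficients of the factors as Chan et al. do. It also uses Maurey's sampling argument (Pisier, 1981) and the design weights of Kiefer & Wolfowitz (1960).

Our construction combines the projection rule for associative memories (Personnaz et al., 1985) with private features, as in separable matrix factorization (Donoho & Stodden, 2003). Storing sets as cliques goes back to Willshaw et al. (1969). The sample scale $\sqrt k$ is familiar from detection in regression (Ingster et al., 2010).

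### 1.2 A MOTIVATING EXAMPLE

Suppose $H\succeq0$ assigns zero penalty to the modules $\{1,2\}$, $\{3,4\}$ and $\{1,3\}$. Its kernel then contains

$$\mathbf 1_{\{1,2\}}+\mathbf 1_{\{3,4\}}-\mathbf 1_{\{1,3\}}=\mathbf 1_{\{2,4\}},$$

so a spurious support also has zero penalty. Now give each module a private feature, obtaining $\{1,2,5\}$, $\{3,4,6\}$ and $\{1,3,7\}$. The same combination has $u_7=-1$ and is infeasible.

A penalty can therefore use a feature to identify a module, at the price of rarely selecting that feature. We call such features *registers*. Reserving $r$ registers leaves a fraction $1-r/d$ of a typical module available. We will show that $r$ registers also limit the accuracy to $r/M+o(1)$. The two limits meet at $d/(d+M)$.

For instance, take $M=d$ random modules, $k=d^{1/3}$ and $n=d^{1/4}$. With a suitable penalty (2), $P^*$ finds the entire support with probability tending to one. The best possible accuracy of $P_{\rm BR}$ with randomized rounding tends to exactly $1/2$.

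### 1.3 CONTRIBUTIONS

All results concern the Gaussian model and the data-independent tunings of Section 2.1.

1. **A limit for every penalty.** For random modules and $n=o(k/\log^6d)$, randomized rounding has accuracy at most $d/(d+M)+o(1)$, simultaneously for all $H,b,\mu,\rho$ (Theorem 3.1).
2. **A matching construction.** When $M/d$ tends to an integer and $n\gg\sqrt{k\log d}$, a projection matrix with $b=0$ attains this accuracy on every collection of modules (Theorem 2.3).
3. **The cost of relaxation.** For $M=O(d)$ random modules with $k\le d^{1/2-\Omega(1)}$, the program $P^*$ succeeds once $n\gg\sqrt{k\log d}$ (Theorem 3.3). For random modules with $Mk\gg d\log d$, exactness of $P_{\rm BR}$ at the true support requires order $k\log d$ samples for every penalty (Theorem 3.4).

## 2 BOOLEAN RELAXATION WITH AN ARBITRARY QUADRATIC PENALTY

The results in this section hold for arbitrary modules. Section 2.1 reduces recovery to a deterministic question, Section 2.2 describes the structure of its solutions, and Section 2.3 gives the construction.

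### 2.1 THE MODEL AND ITS REDUCTION TO A QUADRATIC PROGRAM

Fix $c>0$ and a noise level $\gamma\ge0$. Throughout, $d\to\infty$ and

$$d^c\le k=o(d),\qquad M\le d^{1/c}. \tag{3}$$

Write $\ell=\log d$ and $p=k/d$. The notation $x\gg x'$ means $x/x'\to\infty$.

A *library* is a list $S_1,\dots,S_M$ of $k$-subsets of $[d]$, called modules. An index $s$ is drawn uniformly. The vector $w$ has entries $\pm1/\sqrt k$, with random signs, on $S_s$ and is zero elsewhere. We observe $X\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1)$ entries, and $y=Xw+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\gamma^2I)$.

A *tuning* is a number $\rho>0$ together with a penalty (2). It may depend on the library, $n$ and $\gamma$, but not on $(s,X,y)$. If $\hat u$ solves (1), the accuracy of the tuning is

$$\operatorname{Acc}(\rho,\Phi)=\frac1k\,\mathbb E\langle\hat u,\mathbf 1_{S_s}\rangle,$$

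with the library held fixed. This is the expected fraction of the support recovered by randomized rounding, or by any other rounding with marginals $\hat u$. Our statements hold however ties between minimizers are broken.

For a convex quadratic function $Q$ and a uniform $g\in\{\pm1\}^d$, define

$$R_Q(u)=Q(u)-\mathbb E_g\min_{u'\in\Omega}\{Q(u')-\langle g,u'\rangle\}.$$

This is the average suboptimality of $u$ under a random linear perturbation of $Q$.

**Theorem 2.1.** *Suppose $n=o(k/\log^6d)$. There is an integer $W$, depending only on $n,k,d$, with $1\le W=o(k/\ell)$ and the following property. For every library and tuning there exist a convex quadratic $Q$ and points $u_1,\dots,u_M\in\Omega$ such that*

$$\max_sR_Q(u_s)\le W,\qquad\frac1{Mk}\sum_s\langle u_s,\mathbf 1_{S_s}\rangle\ge\operatorname{Acc}(\rho,\Phi)-o(1).$$

*The error term is uniform over libraries and tunings.*

The proof is in Section A of the supplementary material.

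### 2.2 THE STRUCTURE OF NEARLY OPTIMAL POINTS

Write $\|\cdot\|_*$ for the nuclear norm.

**Theorem 2.2.** *Let $Q$ be a convex quadratic, let $1\le W\le k$ be an integer, and let $0<\varepsilon<1/2$. Suppose the rows of $U\in\mathbb R^{M\times d}$ are points $u_s\in\Omega$ with $R_Q(u_s)\le W$. Define the set of registers*

$$\mathcal I=\Big\{j:\sum_sU_{sj}\le\varepsilon pM\Big\}.$$

*Then $U=U_1+U_2+U_3$, where:*

1. *The columns of $U_1$ lie in the span of $\mathbf 1_M$ and the columns of a nonnegative integer matrix $A$ of size $M\times(2d+1)$. This matrix has row sums at most $W$ and at most $|\mathcal I|+2k+1$ nonzero columns.*
2. *For an absolute constant $C$,*
$$\|U_2\|_F^2\le CMW\ell,\qquad\|U_3\|_*\le CW\sqrt{M\ell/(\varepsilon p)}.$$

The proof is in Section B. The bounds do not depend on the size or precision of the coefficients of $Q$. This is what lets us treat all matrices $H$ at once.

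### 2.3 A PENALTY WITH A PROVABLE ROUNDING GUARANTEE

**Theorem 2.3.** *Fix an integer $T\ge1$ and suppose $n\gg\sqrt{k\log d}$. For every library there is an orthogonal projection $H$ such that, for $\Phi(u)=u^\top Hu$ and all sufficiently large $\rho$,*

$$\operatorname{Acc}(\rho,\Phi)\ge\min\Big\{\frac1T,\ 1-\frac M{Td}\Big\}-o(1).$$

The construction, given in Section C, assigns one register to each group of $T$ modules. Taking $T=1$ gives accuracy $1-o(1)$ for any $M=o(d)$ modules, whatever their overlaps.

## 3 THEORETICAL LIMITS OF $P_{\rm BR}$ ON ENSEMBLES OF RANDOM INSTANCES

In the two-block ensemble of Anonymous (n.d.), with fixed edge probabilities and $k=o(d)$, the vertex degrees already identify the support. No lower bound over all $H$ is possible there. We keep the regression model and use a graph that lists the candidates without revealing the active one.

A *random library* consists of $M$ independent uniform $k$-subsets of $[d]$. Its graph joins two features when they share a module. Below, "with high probability" (whp) means with probability $1-o(1)$.

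**Theorem 3.1 (Capacity bound).** *Assume (3) and $n=o(k/\log^6d)$. With high probability over a random library,*

$$\sup_{\rho,\Phi}\operatorname{Acc}(\rho,\Phi)\le\frac d{d+M}+o(1).$$

The proof is in Section D. Combining it with Theorem 2.3 for $T=1+\alpha$ gives the optimum.

**Corollary 3.2.** *Assume (3), $\sqrt{k\log d}\ll n\ll k/\log^6d$ and $M/d\to\alpha\in\{0,1,2,\dots\}$. For a random library,*

$$\sup_{\rho,\Phi}\operatorname{Acc}(\rho,\Phi)\longrightarrow\frac1{1+\alpha}\quad\text{in probability}.$$

*The limit is the same if the supremum is restricted to $b=0$.*

Thus the optimal accuracy stays constant while the sample size grows from about $\sqrt k$ to about $k$. The next result shows that a pairwise penalty can do much better before it is relaxed.

**Theorem 3.3 (The unrelaxed program).** *Assume (3), $M=O(d)$, $k\le d^{1/2-c}$ and $n\gg\sqrt{k\log d}$. Let $L$ be the Laplacian of the graph of a random library, and take*

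$$\Phi(u)=u^\top Lu-\sum_j\deg(j)\,u_j.$$

*For sufficiently large $\rho$, the unique solution of $P^*$ is $\mathbf 1_{S_s}$ with high probability.*

For exactness of the relaxation we obtain a lower bound with no logarithmic loss.

**Theorem 3.4 (Exactness).** *Assume (3) and $Mk\gg d\log d$. Suppose $n\le(2-\delta)(1+\gamma^2)k\log d$ for a fixed $\delta\in(0,2)$. With high probability over a random library,*

$$\sup_{\rho,\Phi}\ \Pr\big(\mathbf 1_{S_s}\text{ solves }P_{\rm BR}\big)=o(1).$$

The proofs are in Sections E and F. For comparison, $n\ge9(1+\gamma^2)k\log d$ suffices for exactness with $\Phi=0$ and large $\rho$ (Section F). On this ensemble, a penalty can therefore improve the sample size for exactness by at most a constant factor.

## 4 CONCLUSION

On random libraries with $n=o(k/\log^6d)$, Boolean relaxation followed by randomized rounding has accuracy at most $d/(d+M)+o(1)$ for every convex quadratic penalty. The bound is attained when $M/d$ tends to an integer and $n\gg\sqrt{k\log d}$.

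Several questions remain open. For a noninteger limit $\alpha$, our bounds place the optimum between $1/(1+\lceil\alpha\rceil)$ and $1/(1+\alpha)$ but do not determine it. We also do not determine the accuracy for $n$ between $k/\log^6d$ and $k\log d$. Finally, Theorem 3.1 does not cover data-dependent tuning, or roundings that change the marginals, such as keeping the $k$ largest coordinates.

# Supplementary Material

The constant $C$ may change from line to line. We use standard Gaussian and chi-square tail bounds, and Chernoff–Hoeffding bounds for binomial and hypergeometric variables. We also use the following three results.

- **Gaussian Poincaré inequality** (Boucheron et al., 2013). For standard Gaussian $z$ and locally Lipschitz $\phi$, we have $\operatorname{Var}\phi(z)\le\mathbb E\|\nabla\phi(z)\|^2$.
- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
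- **Matrix Bernstein inequality** (Tropp, 2012). Suppose an $M\times d$ matrix has independent centered entries, bounded by $1$ in absolute value, with variances at most $p$. Its operator norm exceeds $t$ with probability at most $(M+d)\exp\big(-t^2/(2p\max\{M,d\}+2t/3)\big)$.

## A PROOF OF THEOREM 2.1

### A.1 A COUPLING OF ALL MODULES

Changing the sign of a column of $X$ leaves $G$ unchanged. We may therefore take the coefficient vector for module $s$ to be $w_s=\mathbf 1_{S_s}/\sqrt k$.

Draw $y\sim\mathcal N(0,(1+\gamma^2)I_n)$ and an independent standard Gaussian $n\times d$ matrix $Z$. With $\beta=1-\gamma/\sqrt{1+\gamma^2}$, set

$$X^{(s)}=Z(I-\beta w_sw_s^\top)+\frac{yw_s^\top}{1+\gamma^2}.$$

Comparing covariances shows that $(X^{(s)},y)$ has the law of the data when module $s$ is active. Put $e=y/\|y\|$ and $z=Z^\top e$. The vector $z$ is standard Gaussian and independent of $y$, and

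$$X^{(s)\top}e=z+m_sw_s,\qquad m_s=\frac{\|y\|}{1+\gamma^2}-\beta\langle z,w_s\rangle. \tag{4}$$

Define the scores $a_j=z_j^2$ and $a_j^{(s)}=(z_j+m_sw_{s,j})^2$. This coupling is valid for every $n$ and will be used again in later sections.

For the data $(X^{(s)},y)$ we have $G=\kappa/f_s$, where $\kappa=\rho\|y\|^2/2$ and

$$f_s(u)=\min_{\langle e,v\rangle=1}\Big\{\rho\|v\|^2+\sum_ju_j\langle X_j^{(s)},v\rangle^2\Big\}.$$

Here we used the identity $\min_{\langle e,v\rangle=1}v^\top Nv=1/(e^\top N^{-1}e)$ for $N\succ0$. The function $f_s$ is positive, smooth and concave on $\Omega$. We compare it with $f_0(u)=\rho+\langle a,u\rangle$, which does not depend on $s$. Set

$$\theta=\max\{(n/k)^{1/6},\ell^{-2}\},\qquad\Delta=8\theta^3k.$$

Then $\theta\ell\to0$, $n\le\theta^6k$ and $\theta^6k\to\infty$. All estimates below are uniform in $s$, the library and the tuning.

**Lemma A.1.** *Fix $s$.*

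1. *With high probability, $f_s\le f_0+\Delta$ on all of $\Omega$.*
2. *Suppose $u\in\Omega$ depends only on $(y,z)$ and on randomness independent of $(y,Z)$. Then $f_s(u)\ge f_0(u)-\Delta$ with high probability.*

*Proof.* With high probability, $|m_s|\le3\theta^3\sqrt k$, $\sum_{j\in S_s}|z_j|\le k$ and $\|a\|_\infty\le3\ell$. On this event,

$$\|a^{(s)}-a\|_1\le2|m_s|\sqrt k+m_s^2\le7\theta^3k,\qquad\|a^{(s)}\|_\infty\le4\ell.$$

Taking $v=e$ proves the first part.

For the second part, condition on $(y,z,u)$. Let $h=D(u)^{1/2}X^{(s)\top}e$, so that $\|h\|^2=\langle a^{(s)},u\rangle\le4\ell\|u\|_1$. Let $Y$ have columns $D(u)^{1/2}X^{(s)\top}v_i$, where $v_1,\dots,v_{n-1}$ is an orthonormal basis of $e^\perp$. These columns are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge\|u\|_1-1$. If $\Pi$ projects onto their span, then

$$f_s(u)\ge\rho+\|h\|^2-\|\Pi h\|^2.$$

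It suffices to prove that $\|\Pi h\|^2\le\theta^3k$ whp. This is immediate if $\|u\|_1\le\theta^5k$.

Otherwise $n=o(\operatorname{tr}\Sigma)$. For each unit vector $x$, the weighted chi-square variable $\|Yx\|^2$ is within ten percent of $\operatorname{tr}\Sigma$, except with probability $e^{-\Omega(\operatorname{tr}\Sigma)}$. A union bound over a $1/4$-net of size at most $9^n$ gives $Y^\top Y\succeq\frac12\|u\|_1I$ whp. In that case

$$\|\Pi h\|^2\le2\|Y^\top h\|^2/\|u\|_1.$$

The right side has expectation at most $8n\ell=o(\theta^3k)$. Markov's inequality finishes the proof. $\square$

### A.2 ALL SOLUTIONS NEARLY MINIMIZE ONE QUADRATIC

Let $u_s$ be a solution of (1) for $(X^{(s)},y)$ with the largest overlap with $S_s$. We first show that

$$\Pr\big(\|u_s\|_1\ge\theta k\ \text{ and }\ f_s(u_s)<\theta k/8\big)=o(1). \tag{5}$$

Keep $y$ and replace $Z$ by an independent copy, obtaining $f_s'$ and $u_s'$. Adding the two optimality inequalities cancels $\Phi$ and gives

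$$\frac1{f_s(u_s)}+\frac1{f_s'(u_s')}\le\frac1{f_s(u_s')}+\frac1{f_s'(u_s)}.$$

Given $u_s'$, the variable $\langle a,u_s'\rangle$ has mean $\|u_s'\|_1$ and variance at most $2\|u_s'\|_1$. By Chebyshev's inequality and Lemma A.1, outside an event of probability $o(1)$, the condition $\|u_s'\|_1\ge\theta k$ implies $f_s(u_s')\ge\theta k/4$. The same holds with the copies exchanged.

Outside these exceptional events, the event in (5) cannot hold for both copies: the left side would exceed $16/(\theta k)$, while the right side would be at most $8/(\theta k)$. The copies are independent and identically distributed given $y$, so the square of the probability in (5) is $o(1)$.

Next, let $u_0$ minimize $\kappa/f_0+\Phi$ over $\Omega$. It depends only on $(y,z)$. Put

$$F=f_s(u_s),\qquad F_0=f_0(u_0),\qquad\tau=\kappa/F_0^2,\qquad Q_t(u)=\Phi(u)/t-\langle a,u\rangle.$$

The first-order conditions show that $u_0$ minimizes the convex function $Q_\tau$, and that $u_s$ minimizes the convex function $\Phi-(\kappa/F^2)f_s$. Suppose both conclusions of Lemma A.1 hold, the second with $u=u_0$. Then

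$$\begin{aligned}0\le Q_\tau(u_s)-Q_\tau(u_0)&\le\frac{F_0^2}{F^2}(F-F_0+\Delta)-(F-F_0-\Delta)\\&=\frac{\Delta(F^2+F_0^2)-(F-F_0)^2(F+F_0)}{F^2}.\end{aligned}$$

In particular, $(F-F_0)^2\le\Delta\max\{F,F_0\}$. If $F\ge\theta k/8$, then $\Delta=o(F)$, and hence $F_0=(1+o(1))F$. It follows that

$$Q_\tau(u_s)-\min_\Omega Q_\tau\le3\Delta,\qquad F_0\ge\theta k/16. \tag{6}$$

Since $\tau$ depends on $z$, we round it to a grid that depends only on $y$. Let $F_*=\max\{\rho,\theta k/16\}$. When (6) holds and $\|a\|_\infty\le3\ell$, we have $F_*\le F_0\le(1+48\ell/\theta)F_*$. Cover the corresponding range of $\tau$ by a geometric grid of ratio $1+\theta^3/\ell$. This grid has $\ell^{O(1)}$ points.

Let $\tau'$ be the smallest grid point that is at least $\tau$. The identity

$$Q_{\tau'}=(\tau/\tau')Q_\tau-(1-\tau/\tau')\langle a,\cdot\rangle$$

gives

$$Q_{\tau'}(u_s)-\min_\Omega Q_{\tau'}\le3\Delta+3\theta^3k\le4\Delta. \tag{7}$$

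### A.3 STABILITY UNDER A RANDOM PERTURBATION

Condition on $y$, fix a grid point $t$, and put $\eta=\theta^2$. The function

$$V_t(x)=\max_{u\in\Omega}\{\langle x,u\rangle-\Phi(u)/t\}$$

is convex, Lipschitz and nondecreasing in each coordinate. It also satisfies $V_t(x+h\mathbf 1)\le V_t(x)+hk$ for $h\ge0$.

For a $\chi_1^2$ variable $\xi$ and every real $x$,

$$\Pr(|\xi-x|<\eta)\le C\sqrt\eta\,\Pr(\xi>x).$$

Indeed, for $x\le2$ the left side is at most $\Pr(\xi<2\eta)=O(\sqrt\eta)$. For $x>2$ the density varies by a bounded factor on $[x-1,x+1]$. Therefore, for an independent random sign $g_1$,

$$\mathbb E(\xi+\eta g_1-x)_+\le\mathbb E(\xi-x)_++\tfrac\eta2\Pr(|\xi-x|<\eta)\le\mathbb E(\xi+C\eta^{3/2}-x)_+.$$

Every nondecreasing convex Lipschitz function on $[-1,\infty)$ is a constant plus a nonnegative mixture of the functions $(\cdot-x)_+$. Replacing one coordinate at a time yields

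$$\mathbb EV_t(a+\eta g)\le\mathbb EV_t(a+C\eta^{3/2}\mathbf 1)\le\mathbb EV_t(a)+C\theta^3k.$$

As a function of $z$, the difference $\mathbb E_gV_t(a+\eta g)-V_t(a)$ has gradient norm at most $4\sqrt k\|z\|_\infty$ almost everywhere. Its variance is $O(k\ell)$ by the Poincaré inequality. It therefore exceeds its mean by $\theta^3k$ with probability $O(\ell/(\theta^6k))$. Since $k\ge d^c$, a union bound shows that whp

$$\mathbb E_gV_t(a+\eta g)-V_t(a)\le C\theta^3k\quad\text{at every grid point }t. \tag{8}$$

Call $s$ *good* if $\|a\|_\infty\le3\ell$ and (6), (7) and (8) hold. The quadratic $Q=Q_{\tau'}/\eta$ is the same for all good indices, and each of them satisfies

$$R_Q(u_s)=\frac{Q_{\tau'}(u_s)-\min_\Omega Q_{\tau'}+\mathbb E_gV_{\tau'}(a+\eta g)-V_{\tau'}(a)}\eta\le C\theta k.$$

We have shown that each $s$, with high probability, is good or has $\|u_s\|_1<\theta k$. Hence

$$\mathbb E\,\frac1{Mk}\sum_{s\text{ good}}\langle u_s,\mathbf 1_{S_s}\rangle\ge\operatorname{Acc}(\rho,\Phi)-\theta-o(1).$$

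Fix an outcome that attains at least this expectation, and replace every remaining point by a good one. If there is no good index, take $Q(u)=\sum_ju_j$ and all $u_s=0$. This proves the theorem with $W=\lceil C\theta k\rceil$. $\square$

## B PROOF OF THEOREM 2.2

Let $2N\succeq0$ be the Hessian of $Q$. Denote the $2d+1$ slacks $u_j$, $1-u_j$ and $k-\sum_ju_j$ by $\sigma_i(u)$. For each $g$, choose a minimizer $u^g$ of $Q-\langle g,\cdot\rangle$ over $\Omega$, with KKT multipliers $q_i(g)\ge0$. Taylor expansion and complementary slackness give

$$r_g(u):=Q(u)-\langle g,u\rangle-\min_\Omega\{Q-\langle g,\cdot\rangle\}=\sum_iq_i(g)\sigma_i(u)+\|N^{1/2}(u-u^g)\|^2. \tag{9}$$

We have $\mathbb Er_g(u_s)\le W$. Changing $g$ changes $r_g(u_s)$ by at most $4k$, so $r_g(u_s)\le5k$ for every $g$.

Put $\pi_{si}=\sigma_i(u_s)\mathbb Eq_i$ and $h_i=\mathbb E[gq_i]/\mathbb Eq_i$, with $h_i=0$ if $q_i\equiv0$. Then $\sum_i\pi_{si}\le W$. Multiplying (9) by $g$ and averaging gives

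$$u_s=u_*-\sum_i\pi_{si}h_i-\mathbb E\big[g\,\|N^{1/2}(u_s-u^g)\|^2\big], \tag{10}$$

where the vector $u_*$ does not depend on $s$.

If $\pi_{si}>0$, the probability density $q_i/\mathbb Eq_i$ is at most $5k/\pi_{si}$ by (9). Jensen's inequality under this density gives

$$e^{\|h_i\|^2}\le\frac{5k}{\pi_{si}}\,\mathbb Ee^{\langle h_i,g\rangle}\le\frac{5k}{\pi_{si}}\,e^{\|h_i\|^2/2}.$$

Thus $\|h_i\|^2\le2\log(5k/\pi_{si})$. Summing separately over $\pi_{si}\ge1/d$ and $\pi_{si}<1/d$, and then applying Cauchy–Schwarz, we obtain

$$\sum_i\pi_{si}\|h_i\|^2\le CW\ell,\qquad\sum_i\pi_{si}\|h_i\|\le CW\sqrt\ell. \tag{11}$$

Call constraint $i$ *light* if it is the budget constraint or if $\sum_s\sigma_i(u_s)\le\varepsilon pM$. Exactly $|\mathcal I|$ lower-bound constraints are light. A light upper-bound constraint corresponds to a column of $U$ with mean at least $1/2$, so there are at most $2k$ of those. We treat three parts of (10) in turn.

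**Light constraints.** For each $s$, make $W$ independent draws. Each draw returns the light constraint $i$ with probability $\pi_{si}/W$, and otherwise returns nothing. Let $A_{si}$ count the draws of $i$. By (11),

$$\mathbb E\Big\|\sum_iA_{si}h_i-\sum_{i\text{ light}}\pi_{si}h_i\Big\|^2\le CW\ell.$$

Fix an outcome that meets this bound for each $s$. Assign the rows $-\sum_iA_{si}h_i$ to $U_1$ and the errors to $U_2$.

**Other constraints.** If $i$ is not light, the vector $x=(\sigma_i(u_s))_s$ lies in $[0,1]^M$ and has $\|x\|_1>\varepsilon pM$. Hence

$$\|x\|_2\le\sqrt{\|x\|_1}\le\|x\|_1/\sqrt{\varepsilon pM}.$$

Each such constraint contributes a rank-one matrix to (10). By (11), their total nuclear norm is at most

$$\frac1{\sqrt{\varepsilon pM}}\sum_{s,i}\pi_{si}\|h_i\|\le CW\sqrt{\frac{M\ell}{\varepsilon p}}.$$

Assign these matrices to $U_3$.

**The quadratic term.** Put $\phi_g=N^{1/2}(u^g-u_1)$ and $\psi_s=N^{1/2}(u_s-u_1)$. By (9), both $\mathbb E\|\phi_g\|^2$ and $\mathbb E\|\phi_g-\psi_s\|^2$ are at most $W$. Thus $\|\psi_s\|\le2\sqrt W$. Moreover,

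$$\mathbb E\big[g\|\psi_s-\phi_g\|^2\big]=\mathbb E\big[g\|\phi_g\|^2\big]-2\,\mathbb E[g\phi_g^\top]\psi_s.$$

The first term does not depend on $s$. Assign its contribution, together with $u_*$, to $U_1$. Bessel's inequality gives $\|\mathbb E[g\phi_g^\top]\|_F\le\sqrt W$. The nuclear norm of a product is at most the product of the Frobenius norms, so the matrix formed by the second terms has nuclear norm at most $4W\sqrt M$. Adding its contribution to $U_3$ completes the decomposition. $\square$

## C PROOF OF THEOREM 2.3

Define the score of a set $J$ to be $\sum_{j\in J}a_j^{(s)}$.

**Lemma C.1.** *Fix $s$ and a family of $d^{O(1)}$ sets of size $k$, and suppose $n\gg\sqrt{k\ell}$. With high probability, every set of highest score maximizes $|J\cap S_s|$ over the family, up to an additive $o(k)$.*

*Proof.* By (4), the score is

$$\sum_{j\in J}z_j^2+\frac{2m_s}{\sqrt k}\sum_{j\in J\cap S_s}z_j+m_s^2\frac{|J\cap S_s|}k.$$

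With high probability, the first two terms sum to $k+O(\sqrt{k\ell}+|m_s|\sqrt\ell)$ simultaneously for all $J$. Also $m_s^2=(1+o(1))n/(1+\gamma^2)$ whp. The error is therefore $o(m_s^2)$. $\square$

Let $r=\lceil M/T\rceil$. We may assume $r\le d-k$, since otherwise the asserted bound is trivial. Choosing at random and applying Hoeffding's inequality gives a set $\mathcal I$ of $r$ features such that

$$|S_s\setminus\mathcal I|\ge k(1-r/d)-O(\sqrt{k\ell})\quad\text{for all }s.$$

Put $t=\min\{\lfloor(k-1)/T\rfloor,\ \min_s|S_s\setminus\mathcal I|\}$. Divide the modules into $r$ groups of size at most $T$. For group $i$, form a $k$-set $J_i$ as follows:

1. Take $t$ elements of $S_s\setminus\mathcal I$ for each module $S_s$ in the group.
2. Enlarge their union to size $k-1$ using features outside $\mathcal I$.
3. Add the $i$th element of $\mathcal I$.

Let $H$ be the projection onto the orthogonal complement of $\operatorname{span}\{\mathbf 1_{J_1},\dots,\mathbf 1_{J_r}\}$. In a combination $\sum_ix_i\mathbf 1_{J_i}$, the coefficient $x_i$ is the coordinate at the $i$th element of $\mathcal I$, and the coordinates sum to $k\sum_ix_i$. Consequently,

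$$\Omega\cap\ker H=\operatorname{conv}\{0,\mathbf 1_{J_1},\dots,\mathbf 1_{J_r}\}.$$

For fixed data, as $\rho\to\infty$,

$$2\rho\big(G(u)-\tfrac12\|y\|^2\big)\longrightarrow-\|y\|^2\langle a^{(s)},u\rangle\quad\text{uniformly on }\Omega. \tag{12}$$

On this scale the penalty is $2\rho\,u^\top Hu$. Every limit point of solutions of (1) therefore maximizes $\langle a^{(s)},u\rangle$ over $\Omega\cap\ker H$. Almost surely the scores are positive, so such a point is a convex combination of the highest-scoring $\mathbf 1_{J_i}$.

Some $J_i$ contains $t$ elements of $S_s$. Lemma C.1 and Fatou's lemma now give $\liminf_{\rho\to\infty}\operatorname{Acc}(\rho,\Phi)\ge t/k-o(1)$, which is the claimed bound. $\square$

## D PROOF OF THEOREM 3.1

**Lemma D.1.** *Let $\mathcal V\subseteq\mathbb R^M$ be a subspace of dimension $r\ge1$, and let $0<\varepsilon<1$. There are $\Lambda=\operatorname{diag}(\lambda)$ and $K\succeq0$ such that $K\Lambda v=v$ for all $v\in\mathcal V$, and*

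$$\varepsilon\le\lambda_s\le1,\qquad\sum_s\lambda_s\le r+\varepsilon M,\qquad K_{ss}\le1,\qquad\|K\|\le1/\varepsilon.$$

*Proof.* Let the columns of $E$ be an orthonormal basis of $\mathcal V$. Maximize $\log\det(E^\top\Lambda E)-\sum_s\lambda_s$ over $\lambda\in[\varepsilon,\infty)^M$. A maximizer exists because the objective tends to $-\infty$ at infinity.

Put $K=E(E^\top\Lambda E)^{-1}E^\top$. Then $K\Lambda E=E$ and $\|K\|\le1/\varepsilon$. The first-order conditions give $K_{ss}\le1$, with equality when $\lambda_s>\varepsilon$. The matrix $\Lambda^{1/2}K\Lambda^{1/2}$ is an orthogonal projection of rank $r$. Its diagonal entries $\lambda_sK_{ss}$ are therefore at most $1$ and sum to $r$, which gives the remaining bounds. $\square$

Fix $0<\varepsilon<1/2$. We prove the theorem with error $5\varepsilon+o(1)$, which suffices. We may assume $M\ge\varepsilon d$, since otherwise $d/(d+M)\ge1-\varepsilon$. Constants may now depend on $\varepsilon$. Let $W=o(k/\ell)$ be as in Theorem 2.1.

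**Properties of the library.** Let $B\in\{0,1\}^{M\times d}$ have independent Bernoulli($p$) entries. Obtain $S_s$ from row $s$ by adding or deleting uniformly random elements until its size is $k$. This produces a random library. The expected total number of changes is at most $M\sqrt k$, so whp there are $o(Mk)$ changes.

Write $\bar B=B-p\mathbf 1\mathbf 1^\top$. Since $pM\ge\varepsilon k\gg\ell$, the Chernoff and matrix Bernstein inequalities show that whp

$$\max_j\sum_sB_{sj}\le(1+\varepsilon)pM,\qquad\|\bar B\|_F^2\le3Mk,\qquad\|\bar B\|\le C\sqrt{pM\ell}. \tag{13}$$

Consider all subspaces spanned by $\mathbf 1_M$ and the columns of a nonnegative integer $M\times(2d+1)$ matrix with row sums at most $W$. There are at most $(2d+2)^{WM}=e^{o(Mk)}$ of them. For each one, fix $(K,\Lambda)$ from Lemma D.1, independently of $B$, and define

$$\Psi_K=\Big(\sum_{s,j}\big((K\bar B)_{sj}-1-\varepsilon\big)_+^2\Big)^{1/2}.$$

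We have $|K_{st}|\le1$ and $\sum_tK_{st}^2\le\|K\|K_{ss}\le1/\varepsilon$. Thus $\xi=(K\bar B)_{sj}$ is a sum of independent centered variables bounded by $1$, with total variance at most $p/\varepsilon$. For $x=\log(1/p)\ge1$, Bennett's moment bound gives

$$\mathbb Ee^{x\xi}\le\exp\big((p/\varepsilon)(e^x-1-x)\big)\le e^{1/\varepsilon}.$$

Since $t_+^2\le e^{xt}$ for all real $t$, it follows that

$$\mathbb E\Psi_K^2\le Md\,e^{1/\varepsilon}p^{1+\varepsilon}=o(Mk).$$

The function $\Psi_K$ is convex and $(1/\varepsilon)$-Lipschitz in $B$. Convex concentration and a union bound show that, except with probability $e^{o(Mk)-\varepsilon^4Mk/2}$,

$$\Psi_K\le2\varepsilon\sqrt{Mk}\quad\text{for all these subspaces}. \tag{14}$$

Fix a library with these properties. None of them involves the tuning.

**Two bounds on the overlap.** Take any tuning, and apply Theorems 2.1 and 2.2 to obtain $U=U_1+U_2+U_3$ and $\mathcal I$. With $\omega=\langle B,U\rangle/(Mk)$, we have $\operatorname{Acc}(\rho,\Phi)\le\omega+o(1)$.

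The register columns of $U$ have total mass at most $\varepsilon Mk$. By (13), every other column contributes at most $(1+\varepsilon)pM$ to $\langle B,U\rangle$. Hence

$$\omega\le1-|\mathcal I|/d+2\varepsilon. \tag{15}$$

The columns of $U_1$ lie in one of the subspaces above, of dimension $r\le\min\{M,|\mathcal I|+2k+2\}$. For the corresponding pair $(K,\Lambda)$,

$$\langle\bar B,U\rangle=\langle K\bar B,\Lambda U\rangle+\langle\bar B,(I-K\Lambda)(U_2+U_3)\rangle.$$

By (13) and Theorem 2.2, the second term is at most

$$\frac2\varepsilon\big(\|\bar B\|_F\|U_2\|_F+\|\bar B\|\,\|U_3\|_*\big)\le CM\big(\sqrt{kW\ell}+W\ell\big)=o(Mk).$$

The matrix $\Lambda U$ is entrywise nonnegative. Its entries sum to at most $k(r+\varepsilon M)$, and its Frobenius norm is at most $\sqrt{Mk}$. By (14) and Cauchy–Schwarz,

$$\langle K\bar B,\Lambda U\rangle\le(1+\varepsilon)k(r+\varepsilon M)+2\varepsilon Mk.$$

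Finally, $\langle B-\bar B,U\rangle\le pMk=o(Mk)$ and $k=o(M)$. Therefore

$$\omega\le|\mathcal I|/M+5\varepsilon+o(1). \tag{16}$$

Average (15) and (16) with weights $d/(d+M)$ and $M/(d+M)$. The terms involving $|\mathcal I|$ cancel, leaving

$$\omega\le\frac d{d+M}+5\varepsilon+o(1).\qquad\square$$

## E PROOF OF THEOREM 3.3

We first show that whp the only $k$-cliques are the modules. Statements of this kind are known for random intersection graphs (Nikoletseas et al., 2012), and we give a proof for our parameters.

Fix an integer $h$ with $c(h-1)>1$, and note that $Mp^2=O(d^{-2c})$. The following three properties hold whp.

1. *No pair of features lies in $h$ modules.* The failure probability is at most $d^2(Mp^2)^h=o(1)$.
2. *No $h$ features have all their pairs covered by distinct modules.* The failure probability is at most $d^h(Mp^2)^{\binom h2}=o(1)$.
3. *For every $s$, each $j\notin S_s$ has fewer than $k/h^3$ neighbors in $S_s$.* Every feature lies in $O(k)$ modules whp. Condition on $S_s$ and on the $O(k)$ indices of the modules containing $j$. The neighbor count is at most a sum of independent hypergeometric variables with total mean $O(k^3/d)=o(k)$. It reaches $k/h^3$ with probability $e^{-\Omega(k)}$, which permits a union bound over $(s,j)$.

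Suppose a $k$-clique is not a module. By property 3, it meets each module in fewer than $k/h^3$ features. Choose $h$ of its vertices successively, each time avoiding all modules that contain two earlier choices. By property 1, there are at most $h^3/2$ such modules. They cover less than half of the clique, so the choices are possible. No module contains three chosen vertices, which contradicts property 2.

For $u=\mathbf 1_J$, the penalty equals minus twice the number of edges inside $J$. It is integer-valued, and its minimizers over $|J|\le k$ are exactly the $k$-cliques. By (12), for fixed data and large $\rho$, every solution of $P^*$ is a module of highest score.

Property 3 also shows that distinct modules share fewer than $k/h^3$ features. Lemma C.1 therefore identifies $S_s$ as the unique module of highest score whp. Fatou's lemma gives the assertion for sufficiently large $\rho$. $\square$

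## F PROOF OF THEOREM 3.4

With high probability, every feature lies in at most $2pM$ modules, and any two modules share $o(k)$ features. Fix such a library, a tuning and $\varepsilon>0$.

Write $s\to t$ if $s\ne t$ and $\langle\nabla\Phi(\mathbf 1_{S_s}),\mathbf 1_{S_s}-\mathbf 1_{S_t}\rangle\ge0$. The gradient of a convex function is monotone, so every pair of indices carries at least one arrow. Counting arrows among the indices with fewer than $\varepsilon M$ outgoing arrows shows that there are at most $2\varepsilon M+1$ such indices. It suffices to prove that exactness has probability $o(1)$, uniformly, for every other index $s$.

Write $S=S_s$, and define

$$v=(I+\rho^{-1}X_SX_S^\top)^{-1}y,\qquad\tau=\frac{\|v\|^2}{2\rho},\qquad\xi_j=\frac{\langle X_j,v\rangle^2}{\|v\|^2}.$$

Then $\partial_jG(\mathbf 1_S)=-\tau\xi_j$. Put

$$\lambda=\min_{i\in S}\{\xi_i-\partial_i\Phi(\mathbf 1_S)/\tau\},\qquad\psi_j=\lambda+\partial_j\Phi(\mathbf 1_S)/\tau.$$

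Moving mass from $i\in S$ to $j\notin S$ is feasible. Optimality of $\mathbf 1_S$ therefore requires

$$\xi_j\le\psi_j\quad\text{for all }j\notin S. \tag{17}$$

Condition on $(X_S,y)$. All the $\psi_j$ are then fixed, and the $\xi_j$ with $j\notin S$ are independent $\chi_1^2$ variables. We may assume that $\psi_j\ge0$ outside $S$, since otherwise (17) fails.

If $s\to t$, then, because $|S_t\setminus S|=|S\setminus S_t|$ and $\psi_i\le\xi_i$ on $S$,

$$\sum_{j\in S_t\setminus S}\psi_j\le\sum_{i\in S\setminus S_t}\psi_i\le\sum_{i\in S}\xi_i=\frac{\|X_S^\top v\|^2}{\|v\|^2}\le\frac{\|X_S^\top y\|^2}{\|y\|^2}.$$

For the last inequality, note that both quotients are weighted averages of the eigenvalues of $X_SX_S^\top$. Passing from $y$ to $v$ multiplies the weights by a decreasing function of the eigenvalue, which cannot increase the average.

By (4), the final quotient is whp at most $(\|z_S\|+|m_s|)^2\le(2-\delta+o(1))k\ell$. Markov's inequality then shows that, for each $t$ with $s\to t$, the set $S_t\setminus S$ contains at least $\delta k/5$ features with $\psi_j\le(2-\delta/2)\ell$.

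There are at least $\varepsilon M$ such $t$, and each feature is counted at most $2pM$ times. Thus at least $\varepsilon\delta d/10$ distinct features outside $S$ satisfy this bound. They violate (17) independently, each with probability at least $d^{-1+\delta/4-o(1)}$. Hence (17) holds with probability $o(1)$. Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

For the comparison made after Theorem 3.4, let $n\ge9(1+\gamma^2)k\ell$. With high probability,

$$m_s/\sqrt k\ge(3-o(1))\sqrt\ell>2\|z\|_\infty.$$

By (4), every score on $S_s$ then exceeds every score outside it. As $\rho\to\infty$ we have $v\to y$, so the same strict ordering holds for the $\xi_j$ when $\rho$ is large. With $\Phi=0$, the first-order condition then makes $\mathbf 1_{S_s}$ the unique solution of (1).
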